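# The Minimal Signal for Differentially Private Sign Selection with Arbitrary Protected Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of protecting groups of records depends on which groups are protected. In sign selection, disjoint machines with $n$ records each multiply the privacy term by $\sqrt n$, whereas protecting every set of $n$ records multiplies it by $n$. We determine the cost for every family of groups. The groups may overlap, differ in size, and be exponentially many. Up to logarithmic factors in the signal and in the privacy budget, the minimax minimal signal equals the value of one convex program, the *leave-out width* of the family. The same width governs sparse means, sparse regression, Gaussian graphical models, and estimation under structured contamination. A vote among estimators that each ignore a few groups attains it. The main step is a coupling theorem: a bias in $N$ coins that such a vote cannot detect can be manufactured, up to logarithmic factors, by altering only a few groups.

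## 1 Introduction

Sensitive records often have several owners. A message belongs to its sender and its recipients, and a medical record concerns a patient, a physician and a hospital. Each owner defines a group of records to be protected together, and these groups overlap.

We study sign selection under such constraints. There are $N$ i.i.d. records whose law has a parameter $\theta^*\in\mathbb R^p$, and the goal is to output $\mathrm{sgn}(\theta^*)\in\{-1,0,1\}^p$. Liu, Tu, Mao and Chen (2022) treat this problem under distributed group differential privacy (DGDP), where the groups are disjoint machines. They contrast these predetermined groups with classical group privacy, which protects all sets of a given size, and they ask for a minimax theory of the minimal signal. Both notions are instances of the following definition.

**Definition 1.** Let $\mathcal G$ be a public, nonempty family of subsets of $[N]$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-$\mathcal G$-DP if
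$$\mathbb P\{\mathcal A(\mathbb X)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathbb X')\in S\}+\delta$$
for every set $S$ of outputs and all datasets $\mathbb X,\mathbb X'$ that agree outside some $G\in\mathcal G$.

The answer is expressed through the following quantity.

**Definition 2.** The *leave-out width* of a nonempty family $\mathcal F$ of subsets of $[N]$ is
$$\Gamma(\mathcal F)=\min_{(a_H)}\ \mathbb E\max_{H\in\mathcal F}|\langle a_H,g\rangle|,\qquad g\sim\mathcal N(0,I_N),$$
where each $a_H$ is a probability vector vanishing on $H$. It is infinite if $[N]\in\mathcal F$. We write $\mathcal G_k$ for the family of unions of at most $k$ members of $\mathcal G$, and $\Gamma_k=\Gamma(\mathcal G_k)$.

Thus $\Gamma_k$ is the best simultaneous accuracy of weighted averages, one for each way of discarding $k$ groups. Let $\beta^*$ be the smallest signal at which private sign selection is possible, with unit noise level. When $p$ and $1/\delta$ are polynomial in $N$, we prove for every $\mathcal G$ that
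$$\frac{\Gamma_{\lfloor1/\epsilon\rfloor}}{\mathrm{polylog}\,N}\ \le\ \beta^*\ \le\ \mathrm{polylog}\,N\cdot\Gamma_{O(\log(1/\delta)/\epsilon)}.\tag{1}$$

There are two difficulties. First, the familiar measures of the size of $\mathcal G$ give the wrong answer. Adding all subsets of the machines to $\mathcal G$ makes the family exponentially large and raises its Gaussian width to order $n$, yet it leaves Definition 1 unchanged.

Second, the lower bound requires a coupling of two product laws whose disagreements fit inside a few groups. Coupling record by record scatters the disagreements. Coupling group by group never gains more than the factor $\sqrt n$. Planting a signal on a random group produces a mixture, which its variance and higher moments can reveal. We construct the coupling sequentially, and correct the planted signal at each step using the posterior law of the hidden group.

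Our contributions are as follows.

- Theorem 2 determines, up to logarithmic factors, how much bias can be put into $N$ coins by altering a few members of an arbitrary family. This is the main result.
- Theorems 4 and 5 establish (1) for sparse means, sparse regression and Gaussian graphical models. Corollary 1 gives its analogue for adversarial contamination.
- For a list of polynomially many groups, the width reduces to a second-order cone program. For larger families other exponents occur: protecting all square subtables with $n$ entries costs $n^{3/4}$.

### 1.1 Related Works

For singleton groups, Thakurta and Smith (2013) introduced stability-based private variable selection. Gu and Cai (2026) obtain minimax rates for support recovery in regression, with sharper logarithms than ours in that case.

For disjoint groups, Definition 1 is user-level privacy. The $\sqrt n$ law appears in Levy et al. (2021), and Ghazi et al. (2023) obtain a $\sqrt n$ saving for general tasks. Bun, Nelson and Stemmer (2018) prove a similar law for group privacy in the local model.

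Definition 1 itself is not new. It is the multi-attribution setting of Ganesh et al. (2025), who study training algorithms based on bounding each user's contribution, and it is close to the policies of He, Machanavajjhala and Ding (2014). We know of no earlier minimax characterization for general $\mathcal G$. Addario-Berry et al. (2010) study the detection of a signal planted on a member of a family. There the planted law is compared with the null law, while ours must imitate a shifted product law.

Our release mechanism adapts the deletion-based tests of Kohli and Laskowski (2023), Ghazi et al. (2023) and Linder et al. (2025); see also Steinke and Steinke (2025). The new point is that it is near-optimal for every group structure once the weights are chosen by Definition 2.

The lower bound borrows several ideas. Choosing an action so that its conditional mean given the public history is prescribed is the device of the insider in Kyle (1985). The entropy increment argument follows Tao (2006). Repetition over logarithmically many rounds is familiar from Frankston et al. (2021). The duality step is related to the link between sub-Gaussian vectors and Gaussian conditional expectations in van Handel (2025). The final packing argument is that of Hardt and Talwar (2010).

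### 1.2 Paper Organization and Notations

Section 2 presents the vote and the general lower bound. Sections 3 and 4 apply them to specific models. Section 5 evaluates the width, and Section 6 concludes. Proofs are in the Appendix.

We assume $N\ge3$ and write $\ell=\log N$. The $\ell_q$ norm of a vector is $|\cdot|_q$, and $\mathbf 1$ is the all-ones vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{L_\infty}$ is the largest absolute row sum. Mutual information is $I(\cdot\,;\cdot)$. A random vector $\zeta$ is $b$-sub-Gaussian if $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{b^2|x|_2^2/2}$ for all $x$. A *coin of bias $\rho$* is a $\pm1$ variable with mean $\rho$. The positive constants $c,C$ are absolute, except that they may depend on the fixed numbers $\gamma$ and $B$ where those appear.

## 2 A General Leave-Out Vote for Private Sign Selection

### 2.1 A Leave-Out Vote Procedure

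Let $0<\epsilon\le1$ and $0<\delta<1$, and set
$$h=\lceil\epsilon^{-1}\log(2/\delta)\rceil,\qquad k_0=\lfloor1/\epsilon\rfloor,\qquad k_1=4h.$$
For each $H\in\mathcal G_{k_1}$, a trusted server computes a *ballot* $Q_H$. This is a sign vector that depends only on the records outside $H$. Our ballots use weights $a_H$ attaining $\Gamma_{k_1}$.

Any finite width $\Gamma$ and its optimal weights satisfy
$$\sqrt{\frac2{\pi N}}\le\sqrt{\frac2\pi}\max_H|a_H|_2\le\Gamma\le\mathbb E|g|_\infty\le2\sqrt\ell.\tag{2}$$

### 2.2 Privacy Preliminaries

Iterating Definition 1 gives the usual group bound (Dwork and Roth, 2014). If $\mathbb X$ and $\mathbb X'$ agree outside a member of $\mathcal G_k$, then
$$\mathbb P\{\mathcal A(\mathbb X')\in S\}\le e^{k\epsilon}\big(\mathbb P\{\mathcal A(\mathbb X)\in S\}+\delta/\epsilon\big).\tag{3}$$

### 2.3 Private Release of the Vote

For a sign vector $q$, let $d(q)$ be the least $j\in\{0,\dots,2h\}$ for which some $H_0\in\mathcal G_j$ satisfies
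$$Q_H=q\quad\text{for all }H\in\mathcal G_{k_1}\text{ containing }H_0.$$
Put $d(q)=2h+1$ if there is no such $j$. The union of two witnesses $H_0$ belongs to $\mathcal G_{k_1}$, so at most one $q$ has $d(q)\le2h$.

**Algorithm 1 (Leave-out vote).**

1. Compute the ballots.
2. Draw $T\in\{0,\dots,2h\}$ with $\mathbb P(T=t)\propto e^{-\epsilon|t-h|}$.
3. Output the vector $q$ with $d(q)\le T$ if there is one, and $\perp$ otherwise.

### 2.4 Theory of the Leave-Out Vote

**Theorem 1 (Privacy).** Algorithm 1 is $(\epsilon,\delta)$-$\mathcal G$-DP. If all ballots equal $q$, it outputs $q$.

The next theorem shows that no procedure can do much better than this vote.

**Theorem 2 (Hiding a bias in few groups).** Let $\mathcal F$ be any family with $\Gamma(\mathcal F)<\infty$, let $L\ge1$ be an integer, and let
$$0\le\rho\le c\,N^{-2/L}\,\ell^{-3/2}\,\Gamma(\mathcal F).$$
There are random vectors $X,Y\in\{\pm1\}^N$ such that:

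- (a) $X$ consists of independent fair coins;
- (b) the law of $Y$ is within total variation $1/10$ of that of independent coins of bias $\rho$;
- (c) with probability one, $X$ and $Y$ agree outside a union of at most $L$ members of $\mathcal F$.

For $L$ of order $\log N$, the factor $N^{-2/L}$ is a constant. In the other direction, one member cannot hide a bias $\rho\ge C\,\Gamma(\mathcal F)$. Indeed, by Lemma 4 below, with positive probability all the averages $\langle a_H,X\rangle$ lie below $\rho/2$ and all the averages $\langle a_H,Y\rangle$ lie above it.

The proof has three steps.

1. Duality provides a nonnegative random vector $V$, supported on a random member of $\mathcal F$, which fluctuates in a sub-Gaussian way around a constant vector of height $\Gamma(\mathcal F)/3$.
2. We generate the coins one at a time and bias them only on the support of $V$. Each bias is rescaled so that its conditional mean given the earlier coins is exactly $\rho$.
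3. This rescaling fails at a coordinate once the earlier coins make it unlikely to lie in the support. To keep such coordinates rare, we describe $V$ at $O(\log N)$ resolutions and limit the information leaked at each resolution separately.

To pass from coins to statistical models, call a law $P_1$ *$\rho$-close* to $P_0$ if $P_1\ll P_0$ and
$$(P_0+P_1)\big\{|dP_1/dP_0-1|>\rho/2\big\}\le\frac1{10N}.$$
Theorems 3–5 assume the following for a fixed $\gamma\in(0,1]$.

**(A)** $N^\gamma\le p\le N^{1/\gamma}$, $\delta\le\epsilon N^{-\gamma}$, and $N$ exceeds a constant depending on $\gamma$.

**Theorem 3 (General lower bound).** Assume (A). Let $P_0,P_1,\dots,P_{p'}$ be laws of one record, where $p'\ge p/2$, and let $q_1,\dots,q_{p'}$ be distinct outputs. Suppose that $\Gamma_{k_0}=\infty$, or that every $P_l$ is $\rho$-close to $P_0$ with $\rho=c\,\ell^{-3/2}\Gamma_{k_0}$. Then for every $(\epsilon,\delta)$-$\mathcal G$-DP algorithm there is an $l\ge1$ such that, under $P_l^{\otimes N}$, it outputs $q_l$ with probability at most $1/4$.

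## 3 Private Sign Selection of Mean Vector

For a class of distributions, define the *minimal signal* $\beta^*$ as the infimum of all $\beta$ with the following property. Some $(\epsilon,\delta)$-$\mathcal G$-DP algorithm outputs $\mathrm{sgn}(\theta^*)$ with probability at least $2/3$, for every distribution in the class whose nonzero parameters have magnitude at least $\beta$.

### 3.1 Leave-Out Vote for the Mean

Let $X_i\in\mathbb R^p$ have mean $\theta^*$ with at most $s$ nonzero entries, where $s\ge1$. Each $X_{il}-\theta_l^*$ is $\sigma$-sub-Gaussian, and the coordinates may be arbitrarily dependent. To form $Q_H$, compute $\sum_ia_{H,i}X_i$, set to zero its entries of magnitude at most $C\sigma\sqrt\ell\,\Gamma_{k_1}$, and take signs.

### 3.2 Theory of Mean Vector Sign Selection

**Theorem 4.** Under (A), for every $\mathcal G$,
$$c\,\sigma\,\ell^{-2}\,\Gamma_{k_0}\ \le\ \beta^*\ \le\ C\,\sigma\,\ell^{1/2}\,\Gamma_{k_1}.$$
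Above the upper bound, Algorithm 1 succeeds with probability $1-O(1/p)$.

Neither the bounds nor the algorithm involve $s$. The same width also describes robustness.

**Corollary 1.** An adversary sees $N$ independent $\mathcal N(\theta,1)$ observations and may overwrite those in any member of $\mathcal G_k$. For large $N$, the smallest error that an estimator of $\theta$ can guarantee with probability $2/3$ lies between $c\,\ell^{-2}\,\Gamma_{\lfloor k/\lceil\ell\rceil\rfloor}$ and $C\,\Gamma_{2k}$.

## 4 Private Sign Selection of Linear Regression and Graphical Models

### 4.1 Leave-Out Vote for Regression and Precision Parameters

Fix $B\ge2$, and put
$$\widehat\Sigma_H=\sum_ia_{H,i}X_iX_i^{\rm T},\qquad\tau=C\ell\,\Gamma_{k_1}.$$

In the *regression model*, $Y=X^{\rm T}\theta^*+z$, where $\theta^*$ has at most $s$ nonzero entries and $s\ge1$. The noise $z$ is centered, independent of $X$, and has $\psi_2$ norm at most $B\sigma$. The coordinates of $X$ have $\psi_2$ norm at most $B$. The unknown matrix $\Sigma=\mathbb EXX^{\rm T}$ satisfies $\|\Sigma^{-1}\|_{L_\infty}\le B$. We use a weighted Dantzig selector (Candès and Tao, 2007):
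$$\widehat\theta_H\in\arg\min\Big\{|t|_1:\ \Big|\sum_ia_{H,i}X_iY_i-\widehat\Sigma_Ht\Big|_\infty\le\sigma\tau\Big\}.$$
The ballot is its sign after thresholding at $4B\sigma\tau$.

In the *graphical model*, $X\sim\mathcal N(0,\Sigma)$ with $\max_l\Sigma_{ll}\le B$ and $\|\Sigma^{-1}\|_{L_\infty}\le B$. The parameter consists of the off-diagonal entries of $\Sigma^{-1}$, and we set $\sigma=1$. Following Cai, Liu and Luo (2011), we estimate column $l$ by minimizing $|t|_1$ subject to $|\widehat\Sigma_Ht-e_l|_\infty\le B\tau$. We then threshold at $2B^2\tau$. In either model, an infeasible program casts the zero ballot.

### 4.2 Theory of Regression and Precision Sign Recovery

**Theorem 5.** Under (A), for every $\mathcal G$, both models satisfy
$$c\,\sigma\,\ell^{-5/2}\,\Gamma_{k_0}\ \le\ \beta^*\ \le\ C\,\sigma\,\ell\,\Gamma_{k_1}.$$
For regression, the upper bound requires $4Bs\tau\le1$. Above the upper bound, Algorithm 1 succeeds with probability $1-O(1/p)$.

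## 5 Evaluation of the Width

For an explicit list of groups, a single weight vector suffices. For $k\ge1$, let
$$\Psi_k=\min\Big\{|w|_2+k\max_{G\in\mathcal G}|w_G|_2:\ w\ge0,\ |w|_1=1,\ \max_{G\in\mathcal G}|w_G|_1\le\frac1{2k}\Big\},$$
where $w_G$ is the restriction of $w$ to $G$ and $\min\emptyset=\infty$.

**Proposition 1.** If $|\mathcal G|=M$, then
$$\Gamma_k\le C\sqrt{\log(2M)}\,\Psi_k\qquad\text{and}\qquad\Psi_k\le C\,\Gamma_{\lceil k(3+2\ell)\rceil}.$$

For polynomially many groups, (1) can therefore be evaluated by a second-order cone program. For exponentially many groups this program can be wrong by a power of $n$, as cases (ii) and (iii) below show.

**Proposition 2.** Let $k\ge1$ and $kn\le N/2$. In each of the following cases,
$$c\Big(\frac1{\sqrt N}+\frac{kn^\alpha}N\Big)\le\Gamma_k\le C\Big(\frac1{\sqrt N}+\frac{kn^\alpha\sqrt\ell}N\Big).$$

| Case | Protected groups | $\alpha$ |
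|---|---|---|
| (i) | $N^{O(1)}$ groups of size at most $n$, of which $O(N/n)$ cover $[N]$ | $1/2$ |
| (ii) | all $\sqrt n\times\sqrt n$ subtables, with arbitrary rows and columns, of a $\sqrt N\times\sqrt N$ table | $3/4$ |
| (iii) | all sets of $n$ records | $1$ |

In case (i), $c$ and $C$ depend on the implied constants.

Suppose that $\log(1/\delta)=O(\ell)$ and $k_1n\le N/2$. Up to logarithms, Theorem 4 then gives
$$\beta^*\approx\sigma\Big(\frac1{\sqrt N}+\frac{n^\alpha}{N\epsilon}\Big).$$
Case (i) contains DGDP. It shows that protecting polynomially many further groups of size $n$, in addition to the machines, costs only logarithmic factors however they overlap. It also shows that the factor $\sqrt s$ in the signal condition of Liu et al. (2022) is unnecessary for sub-Gaussian data.

## 6 Conclusion

Up to logarithmic factors, the leave-out width determines the minimal signal for every structure of protected groups, and a vote among leave-out estimators attains it. Three questions remain.

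- **Logarithmic factors.** We do not know whether Theorem 2 holds with $L=O(1)$ and only a polylogarithmic loss in the bias.
- **Computation.** Algorithm 1 examines all unions of $k_1$ groups. It is not known to be efficient even when the weights are.
- **Heavy tails.** Our lower bound applies to the third-moment class of Liu et al. (2022), which contains Gaussian laws. Our upper bound requires light tails.

## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.

Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.

Bun, M., Nelson, J. and Stemmer, U. (2018). Heavy hitters and the structure of local privacy. arXiv:1711.04740.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

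Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.

Ganesh, A., McKenna, R., McMahan, B., Smith, A. and Wu, F. (2025). It's my data too: private ML for datasets with multi-user training examples. *ICML*.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R. and Zhang, C. (2023). User-level differential privacy with few examples per user. arXiv:2309.12500.

Gu, J. and Cai, T. T. (2026). Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

He, X., Machanavajjhala, A. and Ding, B. (2014). Blowfish privacy. *SIGMOD*.

Kohli, N. and Laskowski, P. (2023). Differential privacy for black-box statistical analyses. *PoPETs*.

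Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces* 9.

Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M. and Suresh, A. T. (2021). Learning with user-level privacy. *NeurIPS*.

Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

Liu, W., Tu, J., Mao, X. and Chen, X. (2022). Majority vote for distributed differentially private sign selection. arXiv:2209.04419.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Math.* 13.

Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv:2510.00322.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1.

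Thakurta, A. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*.

van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## 7 Appendix

### 7.1 Proof of Results in Section 2.4

**Proof of Theorem 1.** Consider datasets that agree outside $G\in\mathcal G$, with scores $d$ and $d'$. If $H_0$ is a witness for $q$ in one dataset, then $H_0\cup G$ is a witness in the other. Hence $|d(q)-d'(q)|\le1$ for every $q$.

Each endpoint of the range of $T$ has probability at most $e^{-\epsilon h}\le\delta/2$. Therefore, for every integer $j$,
$$\mathbb P(T\ge j)\le e^\epsilon\mathbb P(T\ge j+1)+\delta/2,\qquad\mathbb P(T<j)\le e^\epsilon\mathbb P(T<j-1)+\delta/2.$$
Apply the first inequality with $j=d(q)$ to the one sign vector, if any, that can be output. Apply the second with $j=\min_qd(q)$ to the output $\perp$. This proves privacy. If all ballots equal $q$, then $d(q)=0\le T$. ∎

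We prove Theorem 2 through three lemmas. Put
$$\lambda=\Gamma(\mathcal F)/3,\qquad R=4\sqrt\ell.$$
By (2), $1/(4\sqrt N)\le\lambda\le\sqrt\ell$. We use three facts about Gaussian vectors.

- *Sudakov–Fernique* (Adler and Taylor, 2007, Theorem 2.2.3). Of two Gaussian vectors with equal means, the one with smaller increment variances has the smaller expected maximum.
- *Kwapień (1994).* For convex $f$, $\mathbb P\{f(g)\le\mathbb Ef(g)\}\ge1/2$.
- *Isoperimetry.* If $f$ is $b$-Lipschitz and $\mathbb P\{f(g)\le x\}\ge1/2$, then $\mathbb P\{f(g)>x+bt\}\le\mathbb P(g_1>t)$ for $t\ge0$.

**Lemma 1 (Duality).** There is a random vector $V\in[0,R]^N$ with finitely many values, each supported in a member of $\mathcal F$, that has the following property. For every $U\subseteq[N]$ and every finite-valued $Z$ jointly distributed with $V_U$,
$$\mathbb E\big|\mathbb E[V_U\mid Z]-\lambda\mathbf 1\big|_2^2\le4I(V_U;Z)+8.\tag{4}$$

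*Proof.* Let $\mathcal S$ be the set of arrays
$$(p_H,y_H)_{H\in\mathcal F}=\big(\mathbb E\phi_H(g),\ \mathbb E[g\,\phi_H(g)]\big)_{H\in\mathcal F},$$
where the measurable functions $\phi_H\ge0$ sum to one. This set is convex, and it is compact by weak-$*$ compactness. Let $K_H=\{a:|a|_2\le1,\ a_i\le0\text{ for }i\in H\}$. The minimax theorem gives
$$\min_{\mathcal S}\ \max_{a_H\in K_H}\sum_H\big\{\langle a_H,y_H+\lambda p_H\mathbf 1\rangle-p_H|a_H|_2\big\}=\max_{a_H\in K_H}\mathbb E\min_H\big\{\langle a_H,g+\lambda\mathbf 1\rangle-|a_H|_2\big\}.$$
The common value is nonnegative, since $a_H=0$ is allowed. We claim that it is zero.

Suppose not. By the symmetry of $g$, some choice of the $a_H$ satisfies
$$\mathbb E\max_H\big\{\langle a_H,g\rangle+|a_H|_2-\lambda\langle a_H,\mathbf 1\rangle\big\}<0.\tag{5}$$
Replace each $a_H$ by its coordinatewise positive part. This increases neither the deterministic terms nor the distances $|a_H-a_{H'}|_2$, so (5) persists by Sudakov–Fernique. Each $a_H$ is now nonnegative and vanishes on $H$. None is zero, because the maximum in (5) would then be nonnegative.

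Let $\bar a_H=a_H/|a_H|_1$. By Kwapień's inequality, with probability at least $1/2$,
$$\langle\bar a_H,g\rangle<\lambda-|\bar a_H|_2\quad\text{for all }H.$$
This forces $|\bar a_H|_2\le\lambda$. Thus $f(g)=\max_H\langle\bar a_H,g\rangle$ is $\lambda$-Lipschitz and is at most $\lambda$ with probability at least $1/2$. Isoperimetry yields
$$\Gamma(\mathcal F)\le2\,\mathbb Ef(g)_+\le2\lambda\big(1+(2\pi)^{-1/2}\big)<3\lambda,$$
a contradiction. The claim follows.

Take a minimizing array. For $p_H>0$, the vector $z_H=y_H/p_H+\lambda\mathbf 1$ satisfies $\langle a,z_H\rangle\le1$ for all $a\in K_H$. The set $K_H$ is the unit ball of the polar of the cone of nonnegative vectors supported in $H$. Hence $z_H$ is within distance one of some vector $V_H$ in that cone.

Draw $\mathbf H$ with $\mathbb P(\mathbf H=H\mid g)=\phi_H(g)$. Then $z_{\mathbf H}-\lambda\mathbf 1=\mathbb E[g\mid\mathbf H]$, and Jensen's inequality gives
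$$\mathbb E\exp\langle x,V_{\mathbf H}-\lambda\mathbf 1\rangle\le\exp\big(|x|_2+|x|_2^2/2\big).$$
Consequently $|V_{\mathbf H}|_\infty\le\lambda+1+\sqrt{2\log(2N)}\le R$ with probability at least $1/2$. Let $V$ have the law of $V_{\mathbf H}$ conditioned on this event. Then
$$\mathbb E\exp\langle x,V-\lambda\mathbf 1\rangle\le4e^{|x|_2^2}.$$

For any law $Q$ on the values of $V_U$, the variational formula for relative entropy now gives
$$\langle x,\mathbb E_QV_U-\lambda\mathbf 1\rangle\le\mathrm{KL}\big(Q\,\|\,\mathrm{Law}(V_U)\big)+\log4+|x|_2^2.$$
Choose $x=(\mathbb E_QV_U-\lambda\mathbf 1)/2$, let $Q$ be the conditional law given $Z$, and average. This proves (4). ∎

In the next two lemmas, fix $\nu\in[1/(2N),1/2]$ and a set $U$ of size
$$u\ge r:=2^{10}/(\nu\lambda)^2.$$
All vectors are restricted to $U$. Define
$$D_j=2^ju/r=2^{j-10}\nu^2u\lambda^2\ge1\qquad(j\ge0),$$
and let $J$ be the least index with $D_J\ge uR^2$. Then $1\le J\le C\ell$.

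**Lemma 2 (A stable hierarchy).** There are an integer $T_0\le C\ell^3/\nu^2$ and finite-valued variables $Z_0,\dots,Z_J$, jointly distributed with $V$, such that $Z_0$ is constant, $Z_{j+1}$ determines $Z_j$, and $Z_J$ determines $V$. The vectors $\mu^j=\mathbb E[V\mid Z_j]$ satisfy
$$\mathbb E|\mu^j-\lambda\mathbf 1|_2^2\le12D_j\qquad(0\le j\le J).\tag{6}$$
Moreover, for $1\le j<J$, every finite-valued $W$ with $I(Z_{j+1};W)\le D_j/T_0$ satisfies
$$\mathbb E\big|\mathbb E[\mu^{j+1}\mid Z_j,W]-\mu^j\big|_1\le\frac{\nu u\lambda}{8J}.\tag{7}$$

*Proof.* By (4), $|\mu^0-\lambda\mathbf 1|_1\le\sqrt{8u}\le u\lambda$, so $|\mu^0|_1\le2u\lambda$. Define the potential
$$\Phi(Z)=\sum_{i\in U}\mathbb E\big[\mathbb E[V_i\mid Z]\log\mathbb E[V_i\mid Z]\big].$$
By Jensen's inequality, refining $Z$ does not decrease $\Phi$, and $\Phi(Z)\le\Phi(V)$. The function $x\log(eR/x)$ is concave and increasing on $[0,R]$. Therefore
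$$\Phi(V)-\Phi(Z_0)\le\sum_i\mu_i^0\log\frac{eR}{\mu_i^0}\le2u\lambda\log\frac{eR}{2\lambda}\le C_0\ell u\lambda.$$
Set $\eta=(\nu/(16J))^2$ and $T_0=\lceil C_0\ell/\eta\rceil$.

For $j=1,\dots,J-1$, start with $Z=Z_{j-1}$. As long as some finite-valued $W$, on an extension of the probability space, satisfies
$$I(V;W\mid Z)\le D_j/T_0\qquad\text{and}\qquad\Phi(Z,W)-\Phi(Z)>\eta u\lambda,$$
replace $Z$ by $(Z,W)$. Call the final variable $Z_j$. Finally put $Z_J=(Z_{J-1},V)$.

There are at most $T_0$ replacements in total. For $j<J$, the chain rule therefore gives $I(V;Z_j)\le D_j$, and (6) follows from (4). For $j=J$, it follows from $|V-\lambda\mathbf 1|_2^2\le uR^2$.

Both the hypothesis and the conclusion of (7) depend only on the joint law of $(Z_{j+1},W)$. We may thus assume that $W$ and $V$ are conditionally independent given $Z_{j+1}$. Then
$$\mu':=\mathbb E[\mu^{j+1}\mid Z_j,W]=\mathbb E[V\mid Z_j,W],\qquad I(V;W\mid Z_j)\le I(Z_{j+1};W)\le D_j/T_0.$$
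Since the construction of $Z_j$ has stopped,
$$\sum_i\mathbb E\big[\mu_i'\log(\mu_i'/\mu_i^j)\big]=\Phi(Z_j,W)-\Phi(Z_j)\le\eta u\lambda.$$
The left side is a relative entropy between two measures on the product of $U$ with the probability space. Both have total mass $|\mu^0|_1\le2u\lambda$. Pinsker's inequality gives $\mathbb E|\mu'-\mu^j|_1\le2\sqrt\eta\,u\lambda$, which is (7). ∎

**Lemma 3 (One round).** Let $\kappa=c_1\nu^2\ell^{-3/2}$ for a small absolute constant $c_1$, and let $0\le\rho\le\kappa\lambda/2$. Order $U$ arbitrarily. One can generate coins $\xi=(\xi_i)_{i\in U}$ and declare some indices *served* so that:

- (a) whether $i$ is served is determined by the earlier coins $\xi_{<i}$;
- (b) $\mathbb E[\xi_i\mid\xi_{<i}]=\rho$ whenever $i$ is served;
- (c) the bias $v_i=\mathbb E[\xi_i\mid Z_J,\xi_{<i}]$ is zero whenever $V_i=0$;
- (d) the expected number of unserved indices is at most $\nu u$.

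*Proof. Construction.* Draw $Z_J$, and suppose that $\xi_{<i}$ has been generated. Write $\mathbb E_{ij}$ for expectation given $(Z_j,\xi_{<i})$. Define, backward in $j$,
$$f_i^J=V_i,\qquad f_i^j=\min\{\mu_i^j,\ \mathbb E_{ij}f_i^{j+1}\}.$$
Then define, forward in $j$ and with $0/0=0$,
$$\pi_i^0=f_i^0,\qquad\pi_i^{j+1}=\pi_i^j\,\frac{f_i^{j+1}}{\mathbb E_{ij}f_i^{j+1}}.$$
Induction on $j$ gives
$$0\le\pi_i^j\le f_i^j\le\mu_i^j,\qquad\mathbb E_{ij}\pi_i^{j+1}=\pi_i^j.$$

The number $f_i^0$ is a function of $\xi_{<i}$. Declare $i$ served if $f_i^0\ge\lambda/2$. Put $v_i=\rho\pi_i^J/\pi_i^0$ in that case, and $v_i=0$ otherwise. Then $0\le v_i\le\kappa V_i\le1$. Given $(Z_J,\xi_{<i})$, draw $\xi_i$ with bias $v_i$. Properties (a)–(c) follow. The martingale property of $\pi_i^j$ also gives
$$0\le\mathbb E_{ij}\xi_i\le\kappa\mu_i^j\qquad(0\le j\le J).\tag{8}$$

*Information leaked at each level.* A coin of bias $b$ has relative entropy at most $b^2$ with respect to a fair coin. By the chain rule, (8) and (6), for $j<J$,
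$$I(Z_{j+1};\xi)=\sum_iI(Z_{j+1};\xi_i\mid\xi_{<i})\le\kappa^2\,\mathbb E|\mu^{j+1}|_2^2\le2\kappa^2(u\lambda^2+24D_j)\le\frac{C\kappa^2}{\nu^2}D_j.$$
For small $c_1$, this is at most $D_j/T_0$. Hence (7) applies with $W=\xi$.

*Unserved indices.* Put $\Delta_i^j=\mathbb E_{ij}\mu_i^{j+1}-\mu_i^j$. The backward recursion gives
$$0\le\mu_i^j-f_i^j\le|\Delta_i^j|+\mathbb E_{ij}(\mu_i^{j+1}-f_i^{j+1}).$$
Since $\mu_i^J=f_i^J$, we obtain
$$\sum_i\mathbb E(\lambda-f_i^0)_+\le|\mu^0-\lambda\mathbf 1|_1+\sum_{j=0}^{J-1}\sum_i\mathbb E|\Delta_i^j|.\tag{9}$$

By (6), the first term is at most $\sqrt{12uD_0}$. The term with $j=0$ is at most $\mathbb E|\mu^1-\mu^0|_1\le\sqrt{24uD_0}$. For $j\ge1$, Jensen's inequality allows us to replace $\xi_{<i}$ by $\xi$, so (7) bounds the term by $\nu u\lambda/(8J)$.

As $\sqrt{uD_0}=\nu u\lambda/32$, the right side of (9) is at most
$$\Big(\frac{\sqrt{12}+\sqrt{24}}{32}+\frac18\Big)\nu u\lambda\le\frac{\nu u\lambda}2.$$
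Every unserved index contributes at least $\lambda/2$ to $\sum_i(\lambda-f_i^0)_+$. This proves (d). ∎

**Proof of Theorem 2.** Take $\nu=N^{-1/L}/2$. For small $c$, the hypothesis gives $\rho\le\kappa\lambda/2$.

Start from $U_0=[N]$ and perform $L$ rounds. In round $t$, if $|U_{t-1}|\ge r$, apply Lemma 3 to $U_{t-1}$ with fresh randomness, and let $U_t$ be the set of unserved indices. Otherwise put $U_t=U_{t-1}$. Then $\mathbb E|U_t|\le\nu\,\mathbb E|U_{t-1}|+r$, so
$$\mathbb E|U_L|\le1+2r.$$

Realize each coin as $\xi_i=\mathrm{sgn}(v_i+\omega_i)$, with a fresh $\omega_i$ uniform on $[-1,1]$. When $i$ is served, assign $Y_i=\xi_i$ and $X_i=\mathrm{sgn}(\omega_i)$. For $i\in U_L$, let $X_i=Y_i$ be a fresh fair coin. In each round, disagreements occur only on the support of that round's $V$. This proves (c).

Let $Y^*$ equal $Y$ outside $U_L$, and give it fresh coins of bias $\rho$ on $U_L$. We use the following observation. Suppose that a sequential procedure assigns each coordinate of a sign vector exactly once. Suppose also that the coordinate to be assigned is determined by the past, and that its value has conditional mean $b$ given the past. Then the coordinates are independent coins of bias $b$. Indeed, for any $S\subseteq[N]$, the product over $S$ is a martingale if unassigned entries are replaced by $b$. Its final expectation is therefore $b^{|S|}$, and these moments determine the law.

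Apply the observation to $X$ with $b=0$, where the past includes all random choices made so far. This proves (a). Apply it to $Y^*$ with $b=\rho$, where the past includes only the coins generated so far, served or not. By Lemma 3(a) and (b), $Y^*$ consists of independent coins of bias $\rho$.

Finally, the chain rule and data processing give
$$\mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(Y^*)\big)\le-\tfrac12\log(1-\rho^2)\,\mathbb E|U_L|\le(1+2r)\rho^2\le Cc_1^2.$$
For small $c_1$ this is at most $1/50$. Pinsker's inequality proves (b). ∎

**Proof of Theorem 3.** Choose $l\ge1$ such that the output $q_l$ has probability at most $2/p$ under $P_0^{\otimes N}$. If $\Gamma_{k_0}=\infty$, then (3) applies to any two datasets with $k=k_0$, and the result follows.

Otherwise, apply Theorem 2 with $\mathcal F=\mathcal G_{k_0}$ and $L=\lfloor\gamma\ell/2\rfloor$. For large $N$ we have $N^{-2/L}\ge e^{-8/\gamma}$, so the stated $\rho$ is admissible. Let $\varphi=dP_l/dP_0-1$, and define $\psi$ by
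$$\rho\psi=\varphi\,\mathbb I(|\varphi|\le\rho/2)-\mathbb E_{P_0}\big[\varphi\,\mathbb I(|\varphi|\le\rho/2)\big].$$
Then $|\psi|\le1$ and $\mathbb E_{P_0}\psi=0$. Since $\mathbb E_{P_0}\varphi=0$, closeness gives
$$\mathrm{TV}\big((1+\rho\psi)P_0,\ P_l\big)\le\mathbb E_{P_0}\big[|\varphi|\,\mathbb I(|\varphi|>\rho/2)\big]\le\frac1{10N}.$$

Given the coins $(X,Y)$, draw the $i$th record of $\mathbb X$ from $(1+X_i\psi)P_0$, independently over $i$. Use the same record in $\mathbb X'$ if $Y_i=X_i$, and a fresh draw from $(1+Y_i\psi)P_0$ otherwise. Then
$$\mathbb X\sim P_0^{\otimes N},\qquad\mathrm{TV}\big(\mathrm{Law}(\mathbb X'),P_l^{\otimes N}\big)\le\frac15,\tag{10}$$
and the two datasets always agree outside a member of $\mathcal G_{Lk_0}$. By (3), the probability of $q_l$ under $P_l^{\otimes N}$ is at most
$$\frac15+N^{\gamma/2}\Big(\frac2p+\frac\delta\epsilon\Big)\le\frac15+3N^{-\gamma/2}\le\frac14.\qquad∎$$

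### 7.2 Proof of Results in Section 3.2

We use the comparison theorem of Talagrand (1987) in the following form; see Vershynin (2018, Section 8.6).

**Lemma 4.** Let $A\subset\mathbb R^N$ be finite, and let $w=\mathbb E\max_{a\in A}|\langle a,g\rangle|$. If $\zeta$ is $b$-sub-Gaussian, then $\max_{a\in A}|\langle a,\zeta\rangle|$ has mean at most $Cbw$. For $t\ge1$, it exceeds $Cbw\sqrt t$ with probability at most $2e^{-t}$.

**Proof of Theorem 4.** For the upper bound, we may assume $\Gamma_{k_1}<\infty$. Apply Lemma 4 to each coordinate with $t=2\log p$. With probability at least $1-2/p$, every weighted mean is within $C\sigma\sqrt\ell\,\Gamma_{k_1}$ of $\theta^*$ in the $\ell_\infty$ norm. If the signal exceeds twice this threshold, all ballots are correct, and Theorem 1 applies.

For the lower bound, rescale to $\sigma=1$. Take $P_0=\mathcal N(0,I)$ and $P_l=\mathcal N(\beta e_l,I)$. If $\Gamma_{k_0}=\infty$, Theorem 3 applies for every $\beta$. Otherwise, let $\rho\le1$ be as in that theorem, and let $\beta=c\rho/\sqrt\ell$.

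The log likelihood ratio is $\beta x_l-\beta^2/2$. The likelihood ratio is therefore within $\rho/2$ of one whenever $|x_l|\le4\sqrt\ell$. The complementary event has probability at most $1/(20N)$ under either law. Thus $P_l$ is $\rho$-close to $P_0$, and Theorem 3 applies. ∎

**Proof of Corollary 1.** For the upper bound, use weights attaining $\Gamma_{2k}$. Given the corrupted data $x$, choose $H_0\in\mathcal G_k$ to minimize the range of
$$\{\langle a_H,x\rangle:H\in\mathcal G_{2k},\ H\supseteq H_0\},$$
and output $\langle a_{H_0},x\rangle$.

Let $H^*$ be the overwritten set, and let $\Delta$ be the largest error among the weighted means of the clean data. The range for $H^*$ is at most $2\Delta$, so the same holds for $H_0$. The mean indexed by $H_0\cup H^*$ has error at most $\Delta$. Hence the output has error at most $3\Delta$. Since $\mathbb E\Delta=\Gamma_{2k}$, Markov's inequality proves the upper bound.

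For the lower bound, let $L=\lceil\ell\rceil$ and $\mathcal F=\mathcal G_{\lfloor k/L\rfloor}$. If $\Gamma(\mathcal F)=\infty$, the adversary can overwrite all the data. Otherwise, the construction of (10) lets it transform $\mathcal N(0,1)^{\otimes N}$ into a law within total variation $1/5$ of $\mathcal N(\beta,1)^{\otimes N}$, with $\beta=c\,\ell^{-2}\Gamma(\mathcal F)$. No estimator has error below $\beta/2$ with probability $2/3$ in both situations. ∎

### 7.3 Proof of Results in Section 4.2

**Proof of Theorem 5.** *Deviation bounds.* Assume $\Gamma_{k_1}<\infty$. Let $\zeta_i$ be i.i.d., centered, and of $\psi_1$ norm at most $b$, and let $t\ge\ell$. Replace $\zeta_i$ by zero if $|\zeta_i|>3bt$. This changes the sample with probability at most $2Ne^{-3t}\le2e^{-t}$.

The truncated variables have $\psi_2$ norm at most $b\sqrt{3t}$. Their means have magnitude at most $Cb/N\le Cb\,\Gamma_{k_1}$. Lemma 4 therefore gives, with probability at least $1-4e^{-t}$,
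$$\max_H|\langle a_H,\zeta\rangle|\le Cbt\,\Gamma_{k_1}.$$

Apply this with $t=\ell+3\log p$ to the variables $X_{il}X_{il'}-\Sigma_{ll'}$ and, in regression, to $X_{il}z_i$. With probability $1-O(1/p)$, for all $H$,
$$\|\widehat\Sigma_H-\Sigma\|_\infty\le\tau,\qquad\Big|\sum_ia_{H,i}X_iz_i\Big|_\infty\le\sigma\tau.$$

*Upper bounds.* In regression, $\theta^*$ is then feasible. Hence $\Delta=\widehat\theta_H-\theta^*$ satisfies $|\Delta|_1\le2s|\Delta|_\infty$ and $|\widehat\Sigma_H\Delta|_\infty\le2\sigma\tau$. It follows that
$$|\Delta|_\infty\le B|\Sigma\Delta|_\infty\le2B\sigma\tau+2Bs\tau|\Delta|_\infty,$$
and so $|\Delta|_\infty\le4B\sigma\tau$.

In the graphical model, the true column has $\ell_1$ norm at most $B$ and is feasible. Its estimate $\widehat t$ thus satisfies $|\widehat t|_1\le B$ and $|\Sigma\widehat t-e_l|_\infty\le2B\tau$. The $\ell_\infty$ error is therefore at most $2B^2\tau$.

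In both models all ballots are correct once the signal exceeds twice the threshold, and Theorem 1 applies.

*Lower bounds.* Rescale to $\sigma=1$, and let $P_0$ be the standard Gaussian law of one record.

- For regression, take standard Gaussian covariates and noise, with $\theta^*=\beta e_l$. The log likelihood ratio is $\beta x_ly-\beta^2x_l^2/2$.
- For the graphical model, take $\Sigma^{-1}=I+\beta(e_le_p^{\rm T}+e_pe_l^{\rm T})$ with $l<p$ and $\beta\le1/2$. The log likelihood ratio is $\frac12\log(1-\beta^2)-\beta x_lx_p$.

If $\Gamma_{k_0}<\infty$, let $\beta=c\rho/\ell$. Each likelihood ratio is within $\rho/2$ of one when the two variables involved have magnitude at most $5\sqrt\ell$. The complementary event has probability at most $1/(20N)$ under either law. Theorem 3 now gives the bound.

If $\Gamma_{k_0}=\infty$, Theorem 3 excludes recovery at every nonzero signal level that the class permits, by permuting the coordinates of an admissible single-coefficient or single-edge model. This is how the infinite lower bound is to be read in the graphical model, whose entries are bounded. ∎

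### 7.4 Proof of Results in Section 5

**Proof of Proposition 1.** Let $w$ be feasible for $\Psi_k$. Every $H\in\mathcal G_k$ has $|w_H|_1\le1/2$ and $|w_H|_2\le\sqrt k\max_G|w_G|_2$. Take $a_H$ proportional to $w-w_H$. Since $|\mathcal G_k|\le(M+1)^k$, the Gaussian maximal inequality gives
$$\Gamma_k\le2|w|_2+Ck\sqrt{\log(2M)}\,\max_G|w_G|_2.\tag{11}$$
This proves the first inequality.

For the second, fix $0<t<\Psi_k$. Consider the compact convex sets
$$K_1=\Big\{t^{-1}\Big(x+\sum_Gv_G\Big):|x|_2\le1,\ \mathrm{supp}(v_G)\subseteq G,\ \sum_G|v_G|_2\le k\Big\},$$
$$K_2=\Big\{\sum_Gc_G\mathbf 1_G:c_G\ge0,\ \sum_Gc_G\le2k\Big\}.$$
At every probability vector $w$, one of their support functions is at least one. By the minimax theorem, a convex combination of some $z_1\in K_1$ and $z_2\in K_2$ has all coordinates at least one.

The set $\{i:z_{2i}\ge1\}$ has a fractional cover by groups of total weight at most $2k$. An integral cover needs at most $1+\ell$ times this weight (Lovász, 1975). So the set lies in a union $H_0$ of at most $2k(1+\ell)$ groups. Write $z_1=(x+b)/t$ with $b=\sum_Gv_G$. Then $b_i\ge t-x_i$ outside $H_0$.

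Pass from $\mathcal N(0,I)$ to $\mathcal N(b,I)$ by adding the vectors $v_G$ to the mean one at a time. At each step, use a maximal coupling on the coordinates in $G$, which changes them with probability at most $|v_G|_2/2$. We obtain standard Gaussian vectors $g,g'$ such that, with probability at least $1/2$, the vectors $g$ and $g'+b$ agree outside $k$ groups.

Let $H$ be the union of these groups with $H_0$. Use weights attaining $\Gamma=\Gamma_{\lceil k(3+2\ell)\rceil}$, which we may assume finite. On the event above, (2) gives
$$\langle a_H,g\rangle-\langle a_H,g'\rangle=\langle a_H,b\rangle\ge t-\sqrt{\pi/2}\,\Gamma.$$
Taking expected maxima yields $\frac12(t-\sqrt{\pi/2}\,\Gamma)\le2\Gamma$. Now let $t$ increase to $\Psi_k$. ∎

**Proof of Proposition 2.** For the upper bounds, use (11) with uniform weights. In the three cases, $\log(2M)$ is $O(\ell)$, $O(\sqrt n\,\ell)$ and $O(n\ell)$ respectively. The lower bound $c/\sqrt N$ follows from (2).

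For the remaining term, suppose that $V$ is supported in a random $H\in\mathcal G_k$ and that $V-\mathbb EV$ is $C$-sub-Gaussian. Since $\langle a_H,\mathbb EV-V\rangle\ge\min_i\mathbb EV_i$, Lemma 4 gives
$$\Gamma_k\ge c\min_i\mathbb EV_i.\tag{12}$$
We also use a consequence of Hoeffding's lemma. A sum of independent random vectors of norm at most one, supported on disjoint fixed sets, is $1$-sub-Gaussian after centering.

*Case (i).* Partition $[N]$ into $m=O(N/n)$ pieces, each inside a group. Arrange the pieces into $k$ nearly equal batches, and choose one piece uniformly from each batch. Let $V$ be $n^{-1/2}$ times the indicator of the chosen pieces. Then $\mathbb EV_i\ge k/(2m\sqrt n)$, and (12) applies.

*Case (ii).* Let $d=\sqrt n$ and $t=\lfloor\sqrt k\rfloor$. Divide the rows into $td$ nearly equal batches, and arrange the batches into $t$ bands of $d$ batches each. Do the same for the columns.

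Independently in each of the $t^2$ resulting blocks, choose one row and one column from each of its batches. Let $x,y$ be their indicator vectors, and set $V=d^{-1/2}xy^{\rm T}$ on the block. Then $\mathbb EV_i\ge ckd^{3/2}/N$. For a matrix $A$ on the block,
$$x^{\rm T}Ay-\mathbb E[x^{\rm T}Ay]=(x-\mathbb Ex)^{\rm T}Ay+(\mathbb Ex)^{\rm T}A(y-\mathbb Ey).$$
The centered vectors $x-\mathbb Ex$ and $y-\mathbb Ey$ are $1$-sub-Gaussian, while $|y|_2^2\le d$ and $|\mathbb Ex|_2^2\le d$. Integrating first over $x$ and then over $y$ shows that $V-\mathbb EV$ is $\sqrt2$-sub-Gaussian. Hence (12) applies.

*Case (iii).* Divide the records into $kn$ nearly equal batches, and let $V$ indicate one uniformly chosen record from each. Then $\mathbb EV_i\ge kn/(2N)$, and (12) completes the proof. ∎
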